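\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\Alg}{{\mathcal A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ol}[1]{\overline{#1}}

\title{Information-theoretic convergence of extreme values \\ to max-stable vectors and processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract} \noindent
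We prove an analogue of Barron's entropic Central Limit Theorem for maxima of i.i.d.\ random vectors or continuous random functions on a compact metric space. The limit can be any sample-continuous max-stable law, written with Gumbel margins. The maximum, centred by suitable constants, converges in relative entropy if and only if the relative entropy is eventually finite and the censored threshold excesses converge both weakly and in entropy. The proof extends Johnson's max-score to these spaces. For centring by $\log n$, and under a doubling condition on the rate, we show that the relative entropy is asymptotically equal to an explicit functional of the projected max-score. As an application we find the exact asymptotics of the mutual information between the maxima of positively correlated Gaussian pairs.
\end{abstract}

\section{Introduction and notation}

For sums of i.i.d.\ random variables of finite variance, we know both when convergence in relative entropy takes place and how fast it is. Building on the score function inequalities of Stam \cite{stam} and Blachman \cite{blachman}, Barron \cite{barron} showed that the relative entropy from the standardized sum to the Gaussian tends to zero if and only if it is ever finite. Under further assumptions, rates were given by Johnson and Barron \cite{jb} among others, and exact asymptotics by Bobkov, Chistyakov and G\"otze \cite{bcg}.

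Johnson \cite{johnson} proposed a parallel theory for maxima, based on the max-score $\Theta_X=\log(f_X/F_X)$ of a real random variable. This function (i) is linear exactly for Gumbel variables and (ii) is simply translated when maxima are taken. He deduced convergence to the Gumbel in relative entropy under sufficient conditions of von Mises type, and asked about the other extreme value limits and the optimal rate. The same questions arise when maxima are recorded at several sites or over a region. There the limits form an infinite-dimensional family, and need not have densities at all.

In this paper we treat random vectors and continuous random functions together. We work with Gumbel margins, and make no further assumption on the sample-continuous max-stable limit $Y$. Writing $M_n$ for the pointwise maximum of $n$ i.i.d.\ observations, we prove three results.
\begin{enumerate}
\item We give a necessary and sufficient condition for $D(M_n-b_n\|Y)\to0$ with real constants $b_n$ (Theorem \ref{thm:main}). In one dimension this covers the whole Fr\'echet and Weibull domains, after taking logarithms.
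\item For arbitrary normalizations, including changes of scale, we show that convergence in relative entropy is equivalent to convergence of the max-score, provided that the relative entropy for half the sample stays bounded (Theorem \ref{thm:array}).
\item When $D(M_n-\log n\|Y)\to0$, we show that it is asymptotically equal to a functional of the projected max-score, provided that the rate satisfies a doubling condition (Theorem \ref{thm:rate}).
\end{enumerate}

We define the max-score as a logarithm with respect to max-convolution. In Section \ref{sec:alg} we show that signed measures of finite entropy form a Banach algebra under this operation, which lets us compare relative entropy and max-score above a threshold. In Section \ref{sec:proj} we remove the threshold, using the fact that a maximum can only be low somewhere if every observation is. In Section \ref{sec:conv} we deduce the limit theorems and give two applications.

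The closest earlier work concerns total variation in $\re^d$. Kaufmann and Reiss \cite{kr} showed that convergence of maxima in that sense is equivalent to convergence of truncated point processes of exceedances. De Haan and Peng \cite{hp} found bivariate rates, and Falk, Padoan and Rizzelli \cite{fpr} gave sufficient conditions on the derivatives of the copula. For distribution functions, second order conditions for maxima and for exceedances are compared in \cite{bvz}. Univariate results on entropy and relative entropy appear in \cite{johnson,pr,rs}. Convergence in total variation does not imply convergence in relative entropy, even when the latter is finite (Remark \ref{rem:needed}). Among our tools, convolution logarithms are familiar from decompounding \cite{bg}, and the semigroup view of maxima from \cite{dmz}.

Let $T$ be a compact metric space, and let $\CC$ be the set of continuous functions $x:T\to[-\infty,\infty)$, with the topology of uniform convergence of $e^x$. For finite $T$ these are vectors. Maxima are pointwise, $\sup x$ and $\inf x$ are taken over $T$, and $x_+=\max(x,0)$. We take $X,X_1,X_2,\ldots$ i.i.d.\ in $\CC$ with law $P$, and put $M_n=\max(X_1,\ldots,X_n)$. The limit is
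\begin{equation}\label{eq:Y}
Y=\max_i\,(U_i+W_i).
\end{equation}
Here $(U_i)$ is a Poisson process of intensity $e^{-u}du$, and independently the $W_i\sim W$ are i.i.d.\ in $\CC$, with $\ep e^{W(v)}=1$ for $v\in T$ and $\theta:=\ep e^{\sup W}<\infty$. These are exactly the real-valued sample-continuous max-stable processes with standard Gumbel margins (see \cite{ghv} and \cite[Chapter 9]{hf}). We write
$$N_n=M_n-\log n,\qquad D_n=D(N_n\|Y).$$
Our inequalities will hold for every $P$ and $n$. Any other pointwise increasing normalization can therefore be absorbed into $X$.

For finite signed measures, let $\sigma*\tau$ be the image of $\sigma\otimes\tau$ under $(x,y)\mapsto\max(x,y)$, and let $\|\sigma\|$ be the total variation norm. If $G^s$ is the law of $Y+\log s$, then $G^s*G^{s'}=G^{s+s'}$. Hence $D_n=D(P^{*n}\|G^n)$, and data processing gives
\begin{equation}\label{eq:subadd}
D_{l+l'}\le D_l+D_{l'}.
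\end{equation}

On $\CC_+=\{x\in\CC:x\ge0\}$ the point mass $\delta$ at the zero function is a unit for $*$, so we can define $\exp$ and $\log$ by power series. The number of functions in \eqref{eq:Y} which exceed $0$ somewhere is Poisson with mean $\theta$, and their positive parts are i.i.d.\ with some law $\Pi$. Therefore $(Y+\log s)_+$ has law
\begin{equation}\label{eq:Q}
Q^s=\exp(s\nu)=e^{-s\theta}\sum_{i\ge0}\frac{(s\theta)^i}{i!}\Pi^{*i},\qquad\text{where }\nu=\theta(\Pi-\delta).
\end{equation}
We use \eqref{eq:Q} to define $Q^s$ for all real $s$, and write $Q=Q^1$.

The $Q^s$ with $s>0$ have the same null sets, and $Q^s(\inf x>0)\to1$ as $s\to\infty$. It follows that
$$q:=\pr(\inf Y\le0)<1.$$
Unless otherwise indicated, $c$ and $C$ are positive constants depending only on $\theta$ and $q$. We will often use the following property of a set $B=\{x:\inf x\le a\}$:
\begin{equation}\label{eq:down}
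\max(x,y)\in B\quad\text{implies}\quad x\in B\text{ and }y\in B.
\end{equation}
In particular $(R*R')(B)\le R(B)R'(B)$ for probability measures $R$ and $R'$.

\begin{definition}
For $t>0$, let $P_t$ be the law of $(X-\log t)_+$. The \emph{max-score measure} of $X$ at level $t$ is the finite signed measure $\Lambda_t$ on $\CC_+$, if there is one, such that $\exp(\Lambda_t/t)=P_t$.
\end{definition}

\begin{lemma}\label{lem:score}
The measure $\Lambda_t$ is unique, and exists if $\pr(\sup X>\log t)<1/2$. If $P_t^{*n}=\exp(\sigma)$ for a finite signed measure $\sigma$, then $\Lambda_t=t\sigma/n$.
\end{lemma}
\begin{proof}
For finitely many $v_i\in T$ and $a_i\ge0$, put $\chi(\sigma)=\sigma\{x:x(v_i)\le a_i\text{ for all }i\}$. These real linear functionals determine $\sigma$. They satisfy $\chi(\delta)=1$ and $\chi(\sigma*\tau)=\chi(\sigma)\chi(\tau)$, so $\chi(\exp\sigma)=e^{\chi(\sigma)}$. This gives uniqueness and, since $\chi(P_t)\ge0$, the last assertion. If $\pr(\sup X>\log t)<1/2$ then $\|P_t-\delta\|<1$, so the series for $\log P_t$ converges.
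\end{proof}

The two properties of the max-score now take the following form: (i) $X$ has the law of $Y$ if and only if $\Lambda_t=\nu$ for all $t$, and (ii) the max-score measure of $N_n$ at level $s$ is $\Lambda_{sn}$.

\begin{example}\label{ex:score}
For a random vector, $\Lambda_t$ has distribution function $t\log F_X(x+\log t)$ on $[0,\infty)^d$. In particular, for an absolutely continuous real $X$, the density of $\Lambda_n$ on $(0,\infty)$ is $ne^{\Theta_X(x+\log n)}=e^{\Theta_{N_n}(x)}$.
\end{example}

\section{Max-score measure and relative entropy}\label{sec:alg}

Since $\Lambda_t$ is a signed measure, we need a version of relative entropy which allows signs. Define
$$\psi(h)=|h|\log(1+|h|),\qquad
\phi(h)=\begin{cases}(1+h)\log(1+h)-h,&h\ge-1,\\ -h,&h<-1.\end{cases}$$
The function $\psi$ is convex, and both functions are at most $h^2$. Moreover $0\le\phi\le2\psi$ on $\re$, and $\psi\le2\phi$ on $[-1,\infty)$.

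\begin{definition}
For a finite signed measure $\sigma$ and a probability measure $R$, let
$$\Psi(\sigma|R)=\int\psi\left(\frac{d\sigma}{dR}\right)dR,$$
or $\infty$ if $\sigma$ is not absolutely continuous with respect to $R$. The \emph{max-score information} of $X$ at level $t$ is $J_t=\Psi(\Lambda_t-\nu|Q)$, or $\infty$ if $\Lambda_t$ does not exist.
\end{definition}

For probability measures $R'\ll R$ we have $D(R'\|R)=\int\phi(dR'/dR-1)\,dR$. Using also $f\log f\le\psi(f)\le f\log f+1$ for $f\ge0$, we see that
\begin{equation}\label{eq:compare}
\Psi(R'-R|R)\le2D(R'\|R),\qquad D(R'\|R)\le\Psi(R'|R)\le D(R'\|R)+1.
\end{equation}

\begin{example}\label{ex:J1}
In one dimension $Q$ has an atom at $0$, and a density comparable to $e^{-x}$ on $(0,\infty)$. The measure $\Lambda_t-\nu$ has total mass zero, so Jensen's inequality controls the contribution of its atom. For absolutely continuous $X$ and $u=\log t$ with $F_X(u)>0$, this gives
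$$J_t\asymp\int_0^\infty\psi\left(e^{\Theta_X(u+x)+u+x}-1\right)e^{-x}dx.$$
Thus $J_t$ measures how far $\Theta_X$ is from the linear Gumbel max-score above $u$.
\end{example}

\begin{lemma}\label{lem:calc}
Let $R$ and $R'$ be probability measures.
\begin{enumerate}
\item\label{c:dp} $\Psi(\sigma|R)$ does not increase when the same map is applied to $\sigma$ and $R$.
\item\label{c:sum} $\Psi(a\sigma|R)\le\max(|a|,a^2)\Psi(\sigma|R)$, and $\Psi(\sum_{i=1}^m\sigma_i|R)\le m\sum_{i=1}^m\Psi(\sigma_i|R)$.
\item\label{c:tv} If $\Psi(\sigma|R)\le1$ then $\|\sigma\|\le2\Psi(\sigma|R)^{1/2}$.
\item\label{c:leib} $\Psi(\sigma*\tau|R*R')\le\|\tau\|\Psi(\sigma|R)+\|\sigma\|\Psi(\tau|R')$.
\item\label{c:mult} If $\tau=kR'$ then $\Psi(\sigma*\tau|R*R')\le\Psi(\sigma|R)\int\max(|k|,k^2)\,dR'$.
\item\label{c:ref} If $R=LR'$ then $\Psi(\sigma|R')\le2\Psi(\sigma|R)+\int L^3dR'$.
\end{enumerate}
\end{lemma}
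\begin{proof}
Part \ref{c:dp} is Jensen's inequality, as is the bound $\psi(\|\sigma\|)\le\Psi(\sigma|R)$, which gives Part \ref{c:tv}. Next,
$$\psi(hk)\le\max(|k|,k^2)\psi(h)\quad\text{and}\quad\psi(hk)\le|k|\psi(h)+|h|\psi(k).$$
The first inequality and convexity give Part \ref{c:sum}. Integrating the two inequalities against $R\otimes R'$, and applying Part \ref{c:dp} to the maximum, gives Parts \ref{c:mult} and \ref{c:leib}.

For Part \ref{c:ref}, write $\sigma=hR$, so that $\Psi(\sigma|R')=\int|h|\log(1+|h|L)\,dR$. The integrand is at most $\psi(h)+|h|\log(1+L)\le2\psi(h)+\psi(L)$, and $\int\psi(L)\,dR\le\int L^3dR'$.
\end{proof}

By \eqref{eq:Q}, for $a\in\re$ and $b>0$ the density $dQ^a/dQ^b$ is a conditional expectation of $e^{(b-a)\theta}(a/b)^K$, where $K$ is Poisson with mean $b\theta$. So for $m\ge1$,
\begin{equation}\label{eq:poisson}
\int\left|\frac{dQ^a}{dQ^b}\right|^mdQ^b\le\exp\left\{b\theta\left(\left|\frac ab\right|^m-1-m\left(\frac ab-1\right)\right)\right\}.
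\end{equation}
Let $\Alg=\{\sigma:\Psi(\sigma|Q)<\infty\}$. For $s>0$ define the Luxemburg norm
$$\|\sigma\|_{(s)}=\inf\{a>0:\Psi(\sigma/a|Q^s)\le1\}.$$
Lemma \ref{lem:calc}.\ref{c:sum} shows that
\begin{equation}\label{eq:norm}
\min\left(\|\sigma\|_{(s)},\|\sigma\|_{(s)}^2\right)\le\Psi(\sigma|Q^s)\le\max\left(\|\sigma\|_{(s)},\|\sigma\|_{(s)}^2\right).
\end{equation}

\begin{proposition}\label{prop:alg}
The norms $\|\cdot\|_{(s)}$ are equivalent, uniformly for $s$ in compact subsets of $(0,\infty)$. The space $\Alg$ is complete, contains $\delta$ and $\Pi$, and satisfies
$$\|\sigma*\tau\|_{(1)}\le C\|\sigma\|_{(1)}\|\tau\|_{(1)}.$$
\end{proposition}
\begin{proof}
Equivalence follows from Lemma \ref{lem:calc}.\ref{c:ref} and \eqref{eq:poisson}. The space $\Alg$ is the Orlicz space $L\log L(Q)$, which is complete. It contains $\delta$ and $\Pi$ because
\begin{equation}\label{eq:Qlower}
Q\ge e^{-\theta}(\delta+\theta\Pi).
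\end{equation}
If $\sigma$ and $\tau$ have norm at most $1$, then $\Psi(\sigma*\tau|Q^2)\le4$ by Parts \ref{c:tv} and \ref{c:leib} of Lemma \ref{lem:calc}. Hence $\|\sigma*\tau\|_{(2)}\le4$, and we use equivalence of the norms.
\end{proof}

We can therefore sum and estimate power series in $\Alg$. Our first application shows that the relative entropy controls the max-score information.

\begin{proposition}\label{prop:lower}
Fix $0<s_0<s_1$. There are constants $c$ and $C$, depending also on $s_0$ and $s_1$, such that if $D_n\le c$ then
$$J_t\le CD_n^{1/2}\quad\text{for }s_0\le n/t\le s_1,\qquad\qquad J_t\le CD_n\quad\text{for }2n\le t\le4n.$$
\end{proposition}
\begin{proof}
Put $s=n/t$ and $p=P_t^{*n}-Q^s$. By data processing and \eqref{eq:compare}, $\Psi(p|Q^s)\le2D_n$, so $\|p\|_{(1)}\le CD_n^{1/2}$. For $c$ small enough we can define in $\Alg$
$$\sigma=\log(\delta+p*Q^{-s})=p*Q^{-s}+\rho,\qquad\text{where }\|\rho\|_{(1)}\le C\|p\|_{(1)}^2\le CD_n.$$
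Then $\exp(s\nu+\sigma)=P_t^{*n}$, so $\Lambda_t-\nu=\sigma/s$ by Lemma \ref{lem:score}. The first bound now follows from \eqref{eq:norm}.

For the second bound $1/4\le s\le1/2$. Lemma \ref{lem:calc}.\ref{c:mult} with $R=Q^s$ and $R'=Q^{1-s}$, together with \eqref{eq:poisson}, gives $\Psi(p*Q^{-s}|Q)\le CD_n$. Also $\Psi(\rho|Q)\le CD_n$ by \eqref{eq:norm}.
\end{proof}

In the other direction we need one more term of the series.

\begin{lemma}\label{lem:expand}
If $J:=\Psi(\sigma|Q)\le1$, then $\exp(4\nu+4\sigma)=Q^4+4\sigma*Q^4+\rho$, where
$$\Psi(\sigma*Q^4|Q^4)\le CJ,\qquad\Psi(\rho|Q^4)\le CJ^{3/2}.$$
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:poisson} and Lemma \ref{lem:calc}.\ref{c:mult}, with $R=Q$ and $R'=Q^3$. Write $\rho=8\sigma^{*2}*Q^4+\rho'$. Parts \ref{c:tv} and \ref{c:leib} of Lemma \ref{lem:calc} give $\Psi(\sigma^{*2}|Q^2)\le4J^{3/2}$, so Part \ref{c:mult} with $R=R'=Q^2$ deals with the first term. Finally $\|\rho'\|_{(4)}\le C\|\sigma\|_{(1)}^3\le CJ^{3/2}$, and we apply \eqref{eq:norm}.
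\end{proof}

\section{Projected max-score of the standardized maximum}\label{sec:proj}

We next identify the part of the likelihood ratio of $N_n$ to $Y$ which is linear in the max-score measure.

\begin{definition}\label{def:proj}
Suppose that $J_t<\infty$, and put $s=n/t$. The \emph{projected max-score} of $N_n$ is
$$S_n(y)=\frac{d\left[s(\Lambda_t-\nu)*Q^s\right]}{dQ^s}(y+\log s),\qquad\text{for }\inf y>-\log s.$$
\end{definition}

Different values of $t$ give the same function almost everywhere on their common domain. Indeed, for $t'>t$ the map $x\mapsto(x-\log(t'/t))_+$ commutes with maxima, and sends $P_t$ to $P_{t'}$ and $Q^{n/t}$ to $Q^{n/t'}$. By uniqueness it sends $(\Lambda_t-\nu)/t$ to $(\Lambda_{t'}-\nu)/t'$. A strictly positive function has only one preimage under this map, so the densities agree there.

\begin{example}
For random vectors, if $Y$ has a density then Example \ref{ex:score} gives
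\begin{equation}\label{eq:Sd}
S_n=\frac1{f_Y}\,\partial_1\cdots\partial_d\left(F_Y\log\frac{F_{N_n}}{F_Y}\right).
\end{equation}
For $d=1$ this is $e^{\Theta_{N_n}-\Theta_Y}-1+\log(F_{N_n}/F_Y)$.

To explain the name, suppose that $\Lambda_t=\theta(1+h)\Pi$ away from the zero function. Sum $h$ over the Poisson functions making up $(Y+\log s)_+$, and subtract the mean. By \eqref{eq:Q}, the density in Definition \ref{def:proj} is the conditional expectation of this sum given the maximum.
\end{example}

We first state a technical lemma.

\begin{lemma}\label{lem:stable}
For each $\epsilon>0$ there is $C_\epsilon$ such that $|\phi(h+r)-\phi(h)|\le\epsilon\psi(h)+C_\epsilon\psi(r)$ for all real $h$ and $r$.
\end{lemma}
\begin{proof}
We have $|h\phi'(h)|\le C\psi(h)$ outside $[-2,-1/2]$, and $\phi$ is uniformly continuous on $[-4,-1/4]$. Hence there is $\eta>0$ such that $|\phi(h+r)-\phi(h)|\le\epsilon\psi(h)$ whenever $|r|\le\eta|h|$. Otherwise both $|h|$ and $|h+r|$ are at most $(1+1/\eta)|r|$, and we use $\phi\le2\psi$.
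\end{proof}

The following is our main estimate. Its last term shows that the lower tail is controlled by the relative entropy for half the sample, multiplied by a factor which we can make as small as we like.

\begin{proposition}\label{prop:upper}
Let $k\ge0$ satisfy $2^{k+2}\le n$, put $t_j=n2^{-j-2}$, and suppose that $J_{t_j}\le c$ for $0\le j\le k$. Then
\begin{equation}\label{eq:Ibound}
I_{n,k}:=\ep\left[\phi(S_n(Y));\ \inf Y>-(k+2)\log2\right]\le C\sum_{j=0}^ke^{-c2^j}J_{t_j},
\end{equation}
and for every $\epsilon>0$,
\begin{equation}\label{eq:main}
|D_n-I_{n,k}|\le\sum_{j=0}^ke^{-c2^j}\left(\epsilon J_{t_j}+C_\epsilon J_{t_j}^{3/2}\right)+Ce^{-c2^k}\left(1+D_{\lfloor n/2\rfloor}+D_{\lceil n/2\rceil}\right).
\end{equation}
\end{proposition}
\begin{proof}
Write $l=\lfloor n/2\rfloor$ and $l'=\lceil n/2\rceil$. For \eqref{eq:main} we may assume that $D_l$ and $D_{l'}$ are finite. Then $P^{*n}$ has a density $f$ with respect to $G^n$, and $D_n=\int\phi(f-1)\,dG^n$. We split this integral over the sets
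$$A_0=\{\inf x>\log t_0\},\qquad A_j=\{\log t_j<\inf x\le\log t_{j-1}\},\qquad A_*=\{\inf x\le\log t_k\},$$
where $1\le j\le k$.

\begin{enumerate}
\item \emph{The sets $A_j$.} Fix $0\le j\le k$, and put $t=t_j$, $m=2^j$, $\sigma=\Lambda_t-\nu$ and $J=J_t$. The map $x\mapsto(x-\log t)_+$ is injective on $A_j$, and sends no other function into the image of $A_j$. So we may work with $P_t^{*n}$ and $Q^{4m}$ on that image.

By Lemma \ref{lem:expand}, $P_t^{*n}=(Q^4+p)^{*m}$, where $p=4\sigma*Q^4+\rho$ satisfies $\Psi(p|Q^4)\le CJ$ and $\|p\|\le CJ^{1/2}$. Hence
\begin{equation}\label{eq:binom}
P_t^{*n}-Q^{4m}=4m\,\sigma*Q^{4m}+\omega,
\end{equation}
where
$$\omega=m\rho*Q^{4(m-1)}+\sum_{i=2}^m\binom mi p^{*i}*Q^{4(m-i)}.$$
The first term on the right of \eqref{eq:binom} is the measure which defines $S_n$.

Let $B=\{x\in\CC_+:\inf x\le\log2\}$ if $j\ge1$, and $B=\CC_+$ if $j=0$. In both cases $B$ contains the image of $A_j$. We claim that
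\begin{equation}\label{eq:shell}
\Psi\left(\ind_B\,(4m\,\sigma*Q^{4m})\,\big|\,Q^{4m}\right)\le Ce^{-cm}J,\qquad\Psi\left(\ind_B\,\omega\,\big|\,Q^{4m}\right)\le Ce^{-cm}J^{3/2}.
\end{equation}
For $j=0$ this is Lemma \ref{lem:expand}, so let $j\ge1$.

By \eqref{eq:down}, $\ind_B(\tau*R)=\ind_B(\tau*(\ind_BR))$ for any $\tau$ and $R$. Since $Q^4(B)\le q$, Lemma \ref{lem:calc}.\ref{c:mult} gives
\begin{equation}\label{eq:gain}
\Psi\left(\ind_B(\tau*Q^{4(m-i)})\,\big|\,Q^{4m}\right)\le q^{m-i}\,\Psi(\tau|Q^{4i}).
\end{equation}
Taking $i=1$ and $\tau=\sigma*Q^4$ bounds the first quantity in \eqref{eq:shell} by $Cm^2q^{m-1}J$.

Iterating Lemma \ref{lem:calc}.\ref{c:leib} gives $\Psi(p^{*i}|Q^{4i})\le Ci\|p\|^{i-1}J$. So by \eqref{eq:gain} and Lemma \ref{lem:calc}.\ref{c:sum}, the second quantity in \eqref{eq:shell} is at most
\begin{align*}
&Cm^3q^{m-1}J^{3/2}+CmJ\sum_{i=2}^mi\binom mi^2q^{m-i}\|p\|^{i-1}\\
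&\qquad\le Cm^3q^{m-1}J^{3/2}+Cm^6J^{3/2}\left(q^{1/2}+\|p\|^{1/2}\right)^{2(m-2)}.
\end{align*}
Here we used $\binom mi\le m^2\binom{m-2}{i-2}$, and bounded a sum of squares by the square of the sum. If the constant in the hypothesis is small enough, then $q^{1/2}+\|p\|^{1/2}\le(1+q^{1/2})/2<1$. This proves \eqref{eq:shell}.

Summing the first bound in \eqref{eq:shell} over $j$ gives \eqref{eq:Ibound}. By \eqref{eq:binom}, \eqref{eq:shell} and Lemma \ref{lem:stable}, the contribution of $A_0\cup\cdots\cup A_k$ to $D_n$ differs from $I_{n,k}$ by at most the sum in \eqref{eq:main}.

\item \emph{The set $A_*$.} Put $t=t_k\ge1$ and $m=\lceil t\rceil$, so that $s=m/t\in[1,2]$. We have
$$\|P_t^{*m}-Q^s\|\le e^{2\|\Lambda_t-\nu\|}-1\le CJ_t^{1/2},\qquad Q^s(\inf x=0)\le q.$$
Hence $P^{*m}(A_*)\le(1+q)/2$ if the constant in the hypothesis is small enough. Both $l/m$ and $l'/m$ are at least $2^{k+2}/6$. So by \eqref{eq:down}, each of $P^{*l}(A_*)$ and $P^{*l'}(A_*)$ is at most $Ce^{-c2^k}$. Similarly $G^n(A_*)\le q^{2^{k+2}}$.

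Using \eqref{eq:down} again, $\ind_{A_*}P^{*n}\le(\ind_{A_*}P^{*l})*(\ind_{A_*}P^{*l'})$. Since $\phi(f-1)\le1+\psi(f)$, Lemma \ref{lem:calc}.\ref{c:leib} and \eqref{eq:compare} give
$$\int_{A_*}\phi(f-1)\,dG^n\le G^n(A_*)+P^{*l'}(A_*)(1+D_l)+P^{*l}(A_*)(1+D_{l'}).$$
This is bounded by the last term of \eqref{eq:main}.\qedhere
\end{enumerate}
\end{proof}

\section{Excess distributions and convergence in relative entropy}\label{sec:conv}

We begin with arbitrary normalizations. For each $n$ let $X^{(n)}$ be a random element of $\CC$, and write $D_l^{(n)}$ and $J_t^{(n)}$ for the corresponding quantities. For example, if $X^{(n)}=(X-b_n)/a_n+\log n$, then $D_n^{(n)}=D((M_n-b_n)/a_n\|Y)$.

\begin{theorem}\label{thm:array}
If $D_n^{(n)}\to0$, then $J_{sn}^{(n)}\to0$, uniformly for $s$ in compact subsets of $(0,\infty)$. Conversely, if $J_{sn}^{(n)}\to0$ for each $s>0$ and
$$\limsup_{n\to\infty}\left(D^{(n)}_{\lfloor n/2\rfloor}+D^{(n)}_{\lceil n/2\rceil}\right)<\infty,$$
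then $D_n^{(n)}\to0$.
\end{theorem}
\begin{proof}
The first part follows from Proposition \ref{prop:lower}. If $J_{sn}^{(n)}\to0$ for each $s$, then Proposition \ref{prop:upper} gives, for each fixed $k$,
\begin{equation}\label{eq:recur}
D_n^{(n)}\le o(1)+Ce^{-c2^k}\left(1+D^{(n)}_{\lfloor n/2\rfloor}+D^{(n)}_{\lceil n/2\rceil}\right).
\end{equation}
We let $n\to\infty$ and then $k\to\infty$.
\end{proof}

When we only centre the maximum, we can weaken boundedness to finiteness, and state the criterion without reference to the max-score.

\begin{definition}
Write $\ol F(u)=\pr(\sup X>u)$. When $\ol F(u)>0$, the \emph{censored excess distribution} $\Pi_u$ is the law of $(X-u)_+$ given $\sup X>u$.
\end{definition}

Recall that $Q$ is the law of $Y_+$. By \eqref{eq:Qlower} the density $d\Pi/dQ$ is bounded, so $D(\Pi\|Q)$ is finite.

\begin{condition}\label{cond:main}
\mbox{ }
\begin{enumerate}
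\item\label{it:finite} $D(M_n\|Y)<\infty$ for all sufficiently large $n$.
\item\label{it:weak} $\ol F(u)>0$ for all $u$, and $\Pi_u\to\Pi$ weakly as $u\to\infty$.
\item\label{it:ent} $D(\Pi_u\|Q)\to D(\Pi\|Q)$ as $u\to\infty$.
\end{enumerate}
\end{condition}

Part \ref{it:weak} is the usual domain of attraction condition, written in terms of excesses. The next lemma is a version of the known fact that weak convergence and convergence of entropy together imply strong convergence (compare \cite{bl}).

\begin{lemma}\label{lem:kadec}
Suppose $\ol F>0$. Parts \ref{it:weak} and \ref{it:ent} of Condition \ref{cond:main} hold if and only if $\Pi_u\to\Pi$ in $\Alg$.
\end{lemma}
\begin{proof}
Write $f_u$ and $f$ for the densities of $\Pi_u$ and $\Pi$ with respect to $Q$. Since $f$ is bounded,
\begin{equation}\label{eq:dom}
1+\psi(f_u-f)\asymp1+f_u\log f_u.
\end{equation}
If $\Pi_u\to\Pi$ in $\Alg$, then $f_u\to f$ in $L^1(Q)$. The entropies converge by \eqref{eq:dom} and the generalized dominated convergence theorem.

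Conversely, put $R_u=(\Pi_u+\Pi)/2$. Then
$$D(\Pi_u\|R_u)+D(\Pi\|R_u)=D(\Pi_u\|Q)+D(\Pi\|Q)-2D(R_u\|Q),$$
which tends to zero by weak lower semicontinuity of relative entropy. Pinsker's inequality gives $f_u\to f$ in $L^1(Q)$. Using \eqref{eq:dom} as before, $\int\psi(f_u-f)\,dQ\to0$.
\end{proof}

\begin{lemma}\label{lem:shift}
For any random element $Z$ of $\CC$ and any constant $|a|\le1$,
$$D(Z+a\|Y)\le C(1+D(Z\|Y)).$$
\end{lemma}
\begin{proof}
By iteration it is enough to treat small $|a|$. Put $s=e^a$, so that $D(Z\|Y)$ is the relative entropy from $Z+a$ to $G^s$. By \eqref{eq:compare} and Lemma \ref{lem:calc}.\ref{c:ref}, we need only show that $L=dG^s/dG$ exists and has a bounded third moment under $G=G^1$.

Let $B_1=\{\inf x>0\}$, and $B_m=\{-\log m<\inf x\le-\log(m-1)\}$ for $m\ge2$. These sets carry both measures, and $G(B_m)\le q^{m-1}$ by \eqref{eq:down}. On $B_m$ we have $L(x)=(dQ^{sm}/dQ^m)(x+\log m)$. By Cauchy--Schwarz and \eqref{eq:poisson},
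$$\int_{B_m}L^3dG\le q^{(m-1)/2}e^{Cm(s-1)^2},$$
which is summable when $|s-1|$ is small.
\end{proof}

To pass between excesses and max-scores, put $\alpha_t=t(P_t-\delta)$. Then $\alpha_t=t(\exp(\Lambda_t/t)-\delta)$, and $\Lambda_t=t\log(\delta+\alpha_t/t)$ whenever this series converges. By Proposition \ref{prop:alg}, if either measure has norm at most $K$ in $\Alg$ and $t\ge C_K$, then both lie in $\Alg$ and
\begin{equation}\label{eq:alpha}
\|\Lambda_t-\alpha_t\|_{(1)}\le C_K/t.
\end{equation}

\begin{theorem}\label{thm:main}
Let $X$ be any random element of $\CC$, and let $Y$ be any max-stable process of the form \eqref{eq:Y}. There exist real constants $b_n$ such that
$$\lim_{n\to\infty}D(M_n-b_n\|Y)=0$$
if and only if Condition \ref{cond:main} holds. In that case we can take any $b_n$ with $n\ol F(b_n)\to\theta$. If $T$ is finite, Condition \ref{cond:main}.\ref{it:finite} holds as soon as $D(M_n\|Y)<\infty$ for one value of $n$.
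\end{theorem}
\begin{proof}
Given $b_n$, take $X^{(n)}=X-b_n+\log n$ and write $\Delta_n=D_n^{(n)}=D(M_n-b_n\|Y)$. For this variable
$$\alpha_{sn}=sn\ol F(u)(\Pi_u-\delta),\qquad\text{where }u=b_n+\log s.$$
Neither $\Pi_u$ nor $\Pi$ charges the zero function. So by \eqref{eq:alpha}, $J_{sn}^{(n)}\to0$ if and only if
\begin{equation}\label{eq:equiv}
sn\ol F(b_n+\log s)\to\theta\quad\text{and}\quad\Pi_{b_n+\log s}\to\Pi\text{ in }\Alg.
\end{equation}
The same equivalence holds for locally uniform convergence in $s$.

\begin{enumerate}
\item \emph{Necessity.} Suppose that $\Delta_n\to0$. Repeated use of Lemma \ref{lem:shift} gives Condition \ref{cond:main}.\ref{it:finite}. By Theorem \ref{thm:array}, \eqref{eq:equiv} holds locally uniformly in $s$. Since $\ol F$ is monotone, the first limit in \eqref{eq:equiv} forces $b_n\to\infty$, $b_{n+1}-b_n\to0$ and $\ol F>0$. The intervals $[b_n,b_n+1]$ therefore cover a half-line, so $\Pi_u\to\Pi$ in $\Alg$ as $u\to\infty$. Lemma \ref{lem:kadec} gives the other two parts of Condition \ref{cond:main}.

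\item \emph{Sufficiency.} From \eqref{eq:Y} we have $\Pi(\sup x>a)=e^{-a}$ for $a\ge0$. So Condition \ref{cond:main}.\ref{it:weak} gives $\ol F(u+a)/\ol F(u)\to e^{-a}$, which says that $\ol F(\log t)$ is regularly varying with index $-1$. Hence there are $b_n$ with $n\ol F(b_n)\to\theta$ (see \cite[Chapters 0 and 1]{resnick}). Any such sequence satisfies the first limit in \eqref{eq:equiv}, and $b_n-b_l\to\log2$ for $l=\lfloor n/2\rfloor$ and $l=\lceil n/2\rceil$. The second limit in \eqref{eq:equiv} holds by Lemma \ref{lem:kadec}, so \eqref{eq:recur} applies.

By Lemma \ref{lem:shift}, for large $n$ the quantity $\Delta_n$ is finite, and $D_l^{(n)}\le C(1+\Delta_l)$ for these two values of $l$. Thus for each fixed $k$,
$$\Delta_n\le o(1)+Ce^{-c2^k}\left(1+\Delta_{\lfloor n/2\rfloor}+\Delta_{\lceil n/2\rceil}\right).$$
Choosing $k$ with $Ce^{-c2^k}\le1/4$ shows by induction that $\limsup\Delta_n<\infty$. Letting $k\to\infty$ then shows that $\Delta_n\to0$.

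\item \emph{Finite $T$.} Suppose that $D(M_m\|Y)<\infty$. By \eqref{eq:subadd} and Lemma \ref{lem:shift} the same holds for multiples of $m$, so we may assume $m\ge|T|$. For $n\ge m$, the maximum of $n$ vectors is the maximum of some $m$ of them. Hence $P^{*n}\le\binom nmP^{*m}$, and $D(M_n\|Y)<\infty$ by \eqref{eq:compare}.\qedhere
\end{enumerate}
\end{proof}

For real $X$, the Fr\'echet limit of $M_n/a_n$ with index $\gamma$ is covered by applying Theorem \ref{thm:main} to $\gamma\log X$. The Weibull limit of $(M_n-x_0)/a_n$ is covered by applying it to $-\gamma\log(x_0-X)$. In these two cases finite relative entropy already requires $X>0$ and $X<x_0$ respectively.

\begin{remark}\label{rem:needed}
Neither of the entropy assumptions in Condition \ref{cond:main} can be omitted, even in one dimension.

First take $e^{\Theta_X(x)}=e^{-x}(1+h(x))$, where $h=e^k/k$ on $[k,k+e^{-k}]$ for $k=1,2,\ldots$, and $h=0$ elsewhere. Then $f_X/f_Y\le1+h$, so every $D_n$ is finite. Also $\|\Lambda_t-\nu\|\to0$, so $N_n\to Y$ in total variation. However $J_t\asymp1$ for large $t$ by Example \ref{ex:J1}, so $D_n$ does not tend to zero. In contrast to sums, finiteness alone is not enough.

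Second, let $X$ have a standard exponential upper tail, and $F_X(-x)=e^{-\sqrt x}$ for large $x$. Then $\Pi_u=\Pi$ for large $u$, and all moments of $X$ are finite. However $\ep e^{-N_n}=\infty$, so $D_n=\infty$ for every $n$. This example also shows that the moment assumption on the lower tail in \cite[Condition 1]{johnson} needs to be strengthened.
\end{remark}

We now turn to the rate of convergence. Call an eventually positive function $r$ \emph{doubling} if, for some constant $K$, we have $r(t)\le Kr(t')$ whenever $t$ is large and $t\le t'\le2t$. Every regularly varying function is doubling, as is every function comparable to one.

\begin{theorem}\label{thm:rate}
Suppose that $D_n=D(M_n-\log n\|Y)$ is finite for all large $n$.
\begin{enumerate}
\item\label{r:conv} $D_n\to0$ if and only if $J_t\to0$.
\item\label{r:order} If $r$ is doubling and tends to zero, then $D_n=O(r(n))$ if and only if $J_t=O(r(t))$.
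\item\label{r:exact} If $J_t$ is doubling and tends to zero, then $D_n\asymp J_n$ and
$$D_n\sim I_n:=\ep\left[\phi(S_n(Y));\ \inf Y>-\tfrac12\log n\right].$$
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof constants may also depend on $X$ and $r$. If $D_n\to0$, then $J_t\le CD_{\lfloor t/2\rfloor}$ for large $t$, by Proposition \ref{prop:lower}. This gives the `only if' statements in Parts \ref{r:conv} and \ref{r:order}.

Now suppose that $J_t\to0$, and choose $k$ with $2^{k+2}\le\sqrt n<2^{k+3}$. For large $n$, Proposition \ref{prop:upper} applies with both $k$ and $k+1$. By \eqref{eq:subadd} we have $D_l=O(l)$, so the last term of \eqref{eq:main} is $O(ne^{-c\sqrt n})$. Together with \eqref{eq:Ibound}, this proves Part \ref{r:conv}.

A doubling function satisfies $r(n)\ge cn^{-C}$ and $r(t_j)\le K^{j+2}r(n)$. So if $J_t=O(r(t))$, then
$$\sum_{j=0}^{k+1}e^{-c2^j}J_{t_j}=O(r(n)),\qquad\sum_{j=0}^{k+1}e^{-c2^j}J_{t_j}^{3/2}+ne^{-c\sqrt n}=o(r(n)).$$
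This proves Part \ref{r:order}. Since $\epsilon$ in \eqref{eq:main} is arbitrary and $I_{n,k}\le I_n\le I_{n,k+1}$, it also shows that $D_n-I_n=o(r(n))$. For Part \ref{r:exact} we take $r(t)=J_t$, and note that $J_n\le KJ_{2n}\le CD_n$ by Proposition \ref{prop:lower}.
\end{proof}

Sibuya \cite{sibuya} showed that the two maxima of a non-degenerate bivariate Gaussian sample are asymptotically independent. We can now say exactly when asymptotic independence holds in the sense of mutual information, and how much information remains in the Gaussian case. The rate below is the square of the probability that one Gaussian coordinate exceeds its $1-1/n$ quantile given that the other does, up to a constant (see \cite{lt}).

\begin{corollary}\label{cor:mi}
Let $X$ be a random pair with continuous margins and copula density $c_X$. The mutual information $I(M_{n,1};M_{n,2})$ tends to zero if and only if it is finite for some $n$ and
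\begin{equation}\label{eq:copula}
t\iint_{[1-1/t,1]^2}c_X\log\left(1+\frac{c_X}t\right)\to0\qquad\text{as }t\to\infty.
\end{equation}
If $X$ is Gaussian with correlation $0<\varrho<1$, then
$$I(M_{n,1};M_{n,2})\sim\frac{1}{2(1-\varrho^2)}\,\Gamma\left(\frac{1-\varrho}{1+\varrho}\right)^2n^{-2(1-\varrho)/(1+\varrho)}\,(4\pi\log n)^{-2\varrho/(1+\varrho)}.$$
\end{corollary}
\begin{proof}
Transform $X$ to have standard Gumbel margins, and let $Y$ have independent components. Then $N_n$ has the same margins as $Y$, so $D_n$ is the mutual information.

We work with the coordinates $(x,y)$ of $e^{-X}$, whose survival function we call $H$. Put $A(x,y)=\log H(x,y)+x+y$, which vanishes on both axes. Since $|H_x|,|H_y|\le1$,
$$A_{xy}=\frac{H_{xy}}H-\frac{H_xH_y}{H^2}=(1+o(1))\,c_X(e^{-x},e^{-y})+O(1)\qquad\text{as }(x,y)\to0.$$
Let $h_t(x,y)=t^{-1}A_{xy}(x/t,y/t)$. In these coordinates $\Lambda_t-\nu$ is a measure on $(0,1]^2$, which by Example \ref{ex:score} gives mass $\int_0^x\int_0^yh_t$ to $[x,1]\times[y,1]$. Its density in the interior is $h_t$. Its densities on the two edges and its mass at $(1,1)$ are, up to sign, averages of $h_t$. The corresponding quantities for $Q$ are bounded above and below, so Jensen's inequality gives
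$$J_t\asymp\iint_{[0,1]^2}\psi(h_t).$$
After a change of variables, $J_t\to0$ is equivalent to \eqref{eq:copula}. The first assertion follows from Theorem \ref{thm:rate}.\ref{r:conv} and the last part of Theorem \ref{thm:main}.

In the Gaussian case $D_1<\infty$. Put $b=\varrho/(1+\varrho)<1/2$. If $z_1$ and $z_2$ are the normal quantiles of $e^{-x/t}$ and $e^{-y/t}$, then
$$c_X(e^{-x/t},e^{-y/t})=\frac1{\sqrt{1-\varrho^2}}\exp\left(\frac{b(z_1^2+z_2^2)}2-\frac{\varrho(z_1-z_2)^2}{2(1-\varrho^2)}\right).$$
For fixed $x$ and $y$, the Mills ratio gives $z_1-z_2\to0$ and $e^{z_1^2/2}\sim t/(x\sqrt{4\pi\log t})$. An upper bound of the same order holds uniformly in $x\le\sqrt t$. Put
$$\kappa_t=(1-\varrho^2)^{-1/2}\,t^{2b-1}(4\pi\log t)^{-b},$$
and note that $1/t=o(\kappa_t)$. It follows that $h_t/\kappa_t\to(xy)^{-b}$ pointwise, and that $h_t/\kappa_t=O(1+(xy)^{-b})$ uniformly for $x,y\le\sqrt t$. In particular $J_t\asymp\kappa_t^2$, which is doubling.

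By \eqref{eq:Sd}, $S_n=(\partial_x-1)(\partial_y-1)\int_0^x\int_0^yh_n$. Hence
$$\frac{S_n}{\kappa_n}\to g(x)g(y),\qquad\text{where }g(x)=x^{-b}-\frac{x^{1-b}}{1-b}.$$
On $x,y<\sqrt n$ this convergence is dominated by a multiple of $(x^{-b}+x)(y^{-b}+y)$, which is square integrable against $e^{-x-y}$. Now $\phi(h)\le h^2$, $\phi(h)\sim h^2/2$ as $h\to0$, and $\int_0^\infty g(x)^2e^{-x}dx=\Gamma(1-2b)$. So $I_n\sim\kappa_n^2\Gamma(1-2b)^2/2$, and Theorem \ref{thm:rate}.\ref{r:exact} completes the proof.
\end{proof}

Finally we give an example in function space, in which the normalization changes both scale and time. Weak convergence in this example is due to Brown and Resnick \cite{br} (see also \cite{ksh}).

\begin{example}
Let $\xi$ be the stationary Ornstein--Uhlenbeck process with covariance $e^{-|v-v'|/2}$. Define $u>0$ by $ne^{-u^2/2}=u\sqrt{2\pi}$, and put $Z(v)=u(\xi(v/u^2)-u)$ for $v\in T=[0,1]$. Let $Y$ be given by \eqref{eq:Y}, where $W$ is Brownian motion with drift $-1/2$. We show that for independent copies $Z_i$ of $Z$,
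$$D\left(\max(Z_1,\ldots,Z_n)\,\big\|\,Y\right)\asymp(\log n)^{-2}.$$

Let $\mu$ be the intensity measure of the functions $U_i+W_i$. The process $Z$ is a diffusion with drift $-(1+z/u^2)/2$ and initial density $n^{-1}e^{-z-z^2/(2u^2)}$. By the Girsanov and It\^o formulas its law is $n^{-1}L\mu$, where
$$\log L(z)=\frac{1-z(0)^2-z(1)^2}{4u^2}-\int_0^1\left(\frac{z(v)}{4u^2}+\frac{z(v)^2}{8u^4}\right)dv.$$
For large $n$ we have $L\le2$ and $|L(z)-1|\le C(1+\sup z^2)/u^2$.

Take $X^{(n)}=Z+\log n$. The law of $X^{(n)}-\log t$ is $t^{-1}L_t\mu$, where $L_t(z)=L(z-\log(n/t))$. Using $\psi(h)\le h^2$, Jensen's inequality and \eqref{eq:Qlower},
$$\Psi(\alpha_t-\nu|Q)\le C\int_{\{\sup z>0\}}(L_t-1)^2d\mu\le C\,\frac{1+\log^4(n/t)}{u^4}.$$
Choose $k$ with $2^k\asymp\log^2n$. By \eqref{eq:alpha}, $J^{(n)}_{t_j}\le C(1+j)^4u^{-4}$ for $j\le k$.

Considering the event that one function in \eqref{eq:Y} lies above all the others shows that $G^1(dx)\ge\exp(-\theta e^{-\inf x})\mu(dx)$. Hence
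$$D_1^{(n)}\le\log2+\theta\,\ep e^{-\inf X^{(n)}}\le n^C,$$
since $u^2\le2\log n$ and $\sup_{[0,1]}|\xi|$ has Gaussian tails. By \eqref{eq:subadd} the last term of \eqref{eq:main} is $o(1/n)$, and Proposition \ref{prop:upper} gives $D_n^{(n)}\le Cu^{-4}$. The matching lower bound follows from Pinsker's inequality, because $\pr(\max_iZ_i(0)\le0)=\exp(-1+u^{-2}+o(u^{-2}))$.
\end{example}

The max-score therefore determines when centred maxima converge in relative entropy, in finite and infinite dimensions alike, and under the assumptions of Theorem \ref{thm:rate} it gives the exact rate. We have not settled for which other normalizations the boundedness assumption of Theorem \ref{thm:array} can be weakened to finiteness. It would also be useful to have a version of Theorem \ref{thm:main} for stationary sequences of random functions, where clusters of exceedances should take the place of single observations.

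\end{document}
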